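# Limits of efficient maximum likelihood clustering of correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a polynomial-time method can come to the ground state of the Giada–Marsili clustering Hamiltonian, in the worst case and with couplings $g_s\ge0$ as the model requires. Let $-\ell$ be the ground state energy per object. Pairing the objects reaches an energy per object of order $-\ell^2$. No method whose running time is polynomial uniformly in $\ell$ improves this exponent, unless P = NP. For fixed small $\ell$, a randomized algorithm recovers a fraction of order $1/\log(1/\ell)$ of the ground state energy, and beating this order is NP-hard. If all correlations are nonnegative and $\ell$ is fixed, any fraction below $1/3$ can be recovered, while any fraction above $1/2$ is NP-hard for small enough $\ell$.

## I. Introduction

The statistical mechanics approach to data clustering turns a question about data into the search for low energy states of a Hamiltonian [1]. A method of this kind can be no better than the states one is able to find. Giada and Marsili [2] derived a Hamiltonian $H_c$ by maximum likelihood from a model of Noh [3]. It depends only on the correlation matrix, and it selects the number of clusters by itself. They minimized it by simulated annealing, and remarked in a footnote that the true minimum might be hard to compute. Faster heuristics followed [4], but to our knowledge neither an approximation guarantee nor a hardness result is available.

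Results of this type exist for $k$-means, modularity and correlation clustering [5]. They do not carry over directly, because $H_c$ is nonlinear in both the size and the internal correlation of a cluster. Work on the recovery of planted clusters [6] concerns data that follow a cluster model exactly. The Hamiltonian $H_c$ is mostly applied to data that do not.

Here we determine how much of the ground state energy is accessible for an arbitrary correlation matrix. Write this energy as $-\ell N$, for $N$ objects. We find that:

*1)* If one polynomial time bound must serve for all $\ell$, the accessible energy per object scales as $\ell^2$. Clusters of two objects already reach this exponent.

*2)* If $\ell$ is fixed and small, and the degree of the polynomial may depend on it, the accessible fraction is of order $1/\log(1/\ell)$. The upper and lower bounds match up to a constant. This is our main result.

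*3)* If the correlations are also nonnegative, the logarithm disappears. As $\ell\to0$, the accessible fraction lies between $1/3$ and $1/2$.

*4)* Structures made of large clusters can be matched to any fixed accuracy per object. The difficulty in *2)* and *3)* thus comes from clusters of bounded size.

The limits hold unless P = NP, or NP $\subseteq$ BPP for randomized methods. They apply in particular to any annealing schedule of polynomial length.

Our algorithms use the randomized rounding ideas of refs. [7,8]. The lower bound in *1)* is a short consequence of the hardness of finding cliques [9]. Those in *2)* and *3)* start from the set systems developed for set cover [10]. Using the whole coverage curve of such a system is an idea of ref. [11]. Small random gadgets and packings with congestion appear in ref. [12]. The new ingredients are bounds on the energy of a diluted cluster, a logarithmic gap for a quadratic packing problem, and an encoding of that problem in a correlation matrix.

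## II. The model

The input is an $N\times N$ correlation matrix $C$ with rational entries and $C_{ij}<1$ for $i\ne j$. We ignore rounding errors in logarithms and random variables, which can be made exponentially small. For a set $S$ of $n\ge2$ objects put

$$
P=n(n-1),\qquad W=\sum_{i\ne j\in S}C_{ij},\qquad r=\frac WP,\qquad x=\frac Wn ,
$$

where the sum is over ordered pairs. The internal correlation of ref. [2] is $c=n+W$.

In the model, the members of a cluster share a Gaussian factor of amplitude $\sqrt g$, so $g\ge0$. If $r>0$, the likelihood is largest at $g=r/(1-r)$. If $r\le0$, it is largest at $g=0$. The log-likelihood per observation gained by forming $S$ is therefore $G(S)=F_n(r)$, where

$$
F_n(r)=-\tfrac12\big[\log(1+(n-1)r)+(n-1)\log(1-r)\big]\quad (r>0) \tag{1}
$$

and $F_n(r)=0$ for $r\le0$. Sets with $n\le1$ have $G=P=W=0$. For a partition $\mathcal S$ we have

$$
-H_c\{\mathcal S\}=G(\mathcal S)=\sum_{S\in\mathcal S}G(S),
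$$

and we write $G^*=\max_{\mathcal S}G(\mathcal S)$. The constraint $g\ge0$ plays no role when all correlations are nonnegative. The Appendix shows what happens if Eq. (1) is also used for $r<0$.

Our results are the following.

**Theorem 1.** *(a) A maximum weight matching gives a partition with $G\ge G^*/N$. If $G^*\ge\ell N$, it also has*

$$
G\ge\tfrac N4\big[2\ell-\log(2-e^{-2\ell})\big]=(\ell^2+O(\ell^3))N .
$$

*(b) For every $\delta>0$ it is NP-hard to distinguish $G^*\ge N^{-\delta}$ from $G^*\le N^{-1}$.*

**Theorem 2.** *There are absolute constants $c_1,c_2,\ell_0>0$ such that, for every fixed rational $\ell\in(0,\ell_0]$:*

*(a) A randomized polynomial-time algorithm has expected gain at least $c_1G^*/\log(1/\ell)$ whenever $G^*\ge\ell N$.*

*(b) It is NP-hard to distinguish $G^*\ge\ell N$ from $G^*\le c_2\,\ell N/\log(1/\ell)$.*

**Theorem 3.** *Restrict the input to matrices with all $C_{ij}\ge0$, and fix $\delta>0$.*

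*(a) A randomized polynomial-time algorithm has expected gain at least $(\frac13-\delta)G^*-\delta N$.*

*(b) For every sufficiently small fixed rational $\ell>0$, it is NP-hard to distinguish $G^*\ge\ell N$ from $G^*\le(\frac12+\delta)\ell N$.*

**Theorem 4.** *For every $\delta>0$ there are a constant $K$ and a randomized polynomial-time algorithm with the following property. Its expected gain is at least $(1-\delta)G(\mathcal S)-\delta N$ for every partition $\mathcal S$ whose clusters are singletons or have at least $K$ members.*

In Theorems 2–4 the degree of the polynomial depends on $\ell$ or $\delta$.

Let us collect the properties of $G$ that we need. Differentiating Eq. (1) gives

$$
F_n(r)=n(n-1)\psi_n(r),\qquad 
\psi_n(r)=\frac12\int_0^{\max(r,0)}\frac{y\,dy}{(1-y)(1+(n-1)y)} . \tag{2}
$$

The function $\psi_n$ is convex and nondecreasing in $r$, and nonincreasing in $n$. Hence $G=P\psi_n(W/P)$ is nonincreasing in $n$ at fixed $W$. In particular, *adding objects uncorrelated with all others does not change $G^*$.*

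For $r\ge0$ we can also write $F_n=\frac12[n\log(1+g)-\log(1+ng)]$, so that

$$
\tfrac12\big[(n-1)\log(1+g)-\log n\big]\le F_n\le\tfrac12(n-1)\log(1+g). \tag{3}
$$

Call a symmetric matrix with unit diagonal *$\theta$-weak* if $\sum_{j\ne i}|C_{ij}|\le\theta\le\frac12$ for all $i$. Such a matrix is positive definite, and every set has $|x|\le\theta$. The denominator in Eq. (2) then lies in $[1-\theta,1+\theta]$. For $x\ge0$ this gives

$$
\frac{x^2}{6}\le\frac{x^2}{4(1+\theta)}\le G(S)\le\frac n{n-1}\,\frac{x^2}{4(1-\theta)}\le x^2 . \tag{4}
$$

Next let $S'$ be a random subset of $S$, with variables $P',W'$. We have $G(S')\ge P'\psi_n(W'/P')$. Jensen's inequality with weights $P'$ yields

$$
\mathbb E\,G(S')\ge \mathbb EP'\;\psi_n\!\left(\frac{\mathbb EW'}{\mathbb EP'}\right). \tag{5}
$$

If $S'$ is uniform among the subsets of a given size $n'\ge2$, convexity gives directly

$$
\mathbb E\,G(S')\ge F_{n'}(r). \tag{6}
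$$

Finally, fix $K\ge2$. Split each cluster with $n\ge2K$ at random into at most $n/K$ parts, with sizes in $[K,2K)$. By Eqs. (3) and (6), some outcome $\mathcal S'$ satisfies

$$
G(\mathcal S')\ge\Big(1-\frac1K\Big)G(\mathcal S)-N\,\frac{\log 2K}{2K}. \tag{7}
$$

## III. Clustering by pairs

We first prove Theorem 1. The best partition into pairs and singletons is a maximum weight matching with weights $F_2(C_{ij})$.

Inside each cluster of the ground state, choose $\lfloor n/2\rfloor$ disjoint pairs uniformly at random. By convexity their expected gain is at least $\frac{n-1}2F_2(r)$. Since $\psi_2\ge\psi_n$, this is at least $F_n(r)/n$. Hence $G\ge G^*/N$.

For the second bound let $y_s=\log(1+g_s)$ for cluster $s$. In this variable $F_2=\frac12[y-\log(2-e^{-y})]$, which is convex, increasing, and zero at $y=0$. Equation (3) gives $\sum_s(n_s-1)y_s\ge2\ell N$, while $\sum_s(n_s-1)\le N$. Jensen's inequality completes part (a).

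For part (b) we use the theorem of Håstad and Zuckerman [9]: for every $\varepsilon>0$, it is NP-hard to distinguish $N$-vertex graphs with clique number at least $N^{1-\varepsilon}$ from those with clique number at most $N^\varepsilon$.

Put $k=\lceil N^\varepsilon\rceil$ and $\rho=1/(2kN)$. Set $C_{ij}=\rho$ on edges and $C_{ij}=-k\rho$ on non-edges. This matrix is $\frac12$-weak. By Eq. (4), a clique of size $N^{1-\varepsilon}$ has gain at least a constant times $N^{-4\varepsilon}$.

Suppose instead that no clique is larger than $k$. By Turán's theorem, a set of $n$ vertices contains at least $n^2/k-n$ ordered pairs of distinct non-adjacent vertices. Thus

$$
W\le\rho\,[n^2-k(n^2/k-n)]=\rho kn .
$$

Every cluster has $x\le1/(2N)$, and Eq. (4) gives $G^*\le1/N$. Taking $\varepsilon<\delta/4$ proves (b). ∎

Since $\delta$ is arbitrary, both exponents in part (a) are optimal. A polynomial-time guarantee of order $G^*/N^{1-\varepsilon}$, or of order $\ell^{2-\varepsilon}N$ for all $\ell\le1$, would separate the two cases of (b).

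## IV. Clustering by linear programming

At fixed $\ell$ one can do much better, because Eq. (7) allows us to keep only clusters of bounded size. For a family of sets with fewer than $2K$ members, solve

$$
Z=\max\Big\{\sum_S\lambda_SG(S):\ \lambda_S\ge0,\ \sum_{S\ni i}\lambda_S\le1\ \text{ for all } i\Big\}. \tag{8}
$$

This takes polynomial time for fixed $K$. If the family contains all such sets, Eq. (7) gives

$$
Z\ge\Big(1-\frac1K\Big)G^*-N\frac{\log 2K}{2K}. \tag{9}
$$

It remains to turn $\lambda$ into a partition.

### A. Independent dilution

Choose an intensity $\Lambda$ and an integer capacity $M$. Draw an independent Poisson$(\Lambda\lambda_S)$ number of copies of each set $S$. An object lying in at most $M$ copies joins at most one of them, each with probability exactly $1/M$. Different objects choose independently. Those that join the same copy form a cluster, and all others are singletons.

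Call a copy *accepted* if each of its members lies in at most $M$ copies. Seen from a given copy, the other copies are again Poisson with the same intensities. The expected number of accepted copies of $S$ is therefore between $\Lambda\lambda_S(1-\beta)$ and $\Lambda\lambda_S$, where

$$
\beta=2K\,\Pr\{\mathrm{Poisson}(\Lambda)\ge M\}.
$$

Given all the copies, an accepted copy of $S$ receives a subset $S'$ that contains each member independently with probability $1/M$.

*Proof of Theorem 2(a).* Take $K=\lceil\ell^{-2}\rceil$, so that $Z\ge G^*/2$ for small $\ell$. Take $\Lambda=\lceil\log4K\rceil$ and $M=4\Lambda$. The Chernoff bound gives $\beta\le2K(e^3/4^4)^\Lambda\le\frac12$.

Whatever the signs of the correlations, $\mathbb EP'=P/M^2$ and $\mathbb EW'=W/M^2$. Equation (5) gives $\mathbb E\,G(S')\ge G(S)/M^2$. All gains are nonnegative, so the expected total is at least

$$
\frac{\Lambda Z}{2M^2}\ge\frac{G^*}{64\Lambda},
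$$

and $\Lambda=O(\log(1/\ell))$. ∎

*Proof of Theorem 4.* Use only sets with sizes in $[K,2K)$. Then $Z$ is at least the right side of Eq. (7), and $\sum_S\lambda_S\le N/K$. Take $\Lambda=\sqrt K$ and $M=\lceil\Lambda+\Lambda^{3/4}\rceil$. As $K\to\infty$, we have $\beta\to0$ and $\Lambda/M\to1$.

Conditioning on $|S'|$ and using Eqs. (6) and (3), we get

$$
\mathbb E\,G(S')\ge\tfrac12\Big[\Big(\frac nM-1\Big)\log(1+g)-\log2K\Big]\ge\Big(\frac1M-\frac1K\Big)G(S)-\tfrac12\log2K .
$$

The expected total gain is thus at least

$$
(1-\beta)\Big(\frac\Lambda M-\frac\Lambda K\Big)Z-N\,\frac{\log2K}{2\sqrt K}.
$$

A large enough $K$ gives the claim. ∎

### B. First come, first served

For nonnegative correlations the dilution need not be independent, and we can use the rounding of Kleinberg and Tardos [8].

*Proof of Theorem 3(a).* Add weight to singletons until every constraint in Eq. (8) is an equality. Give each set $S$ a Poisson clock of rate $\lambda_S$. When it rings, the members of $S$ that are still free form a cluster. Only the first ring of each clock needs to be simulated. If $S'_\tau$ is the free part of $S$ at time $\tau$, the expected gain is

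$$
\sum_S\lambda_S\int_0^\infty\mathbb E\,G(S'_\tau)\,d\tau . \tag{10}
$$

Let $p=e^{-\tau}$. The clocks that involve at least one of two given objects have total rate between 1 and 2. Both objects are therefore free with probability between $p^2$ and $p$. Put $Q=P-W=\sum_{i\neq j}(1-C_{ij})$. Since $0\le C_{ij}<1$,

$$
\mathbb EW'\ge p^2W,\qquad \mathbb EQ'\le pQ .
$$

The right side of Eq. (5) equals $\mathbb EQ'\,\chi(\mathbb EW'/\mathbb EQ')$, where

$$
\chi(g)=\frac{(1+g)\,[n\log(1+g)-\log(1+ng)]}{2n(n-1)} .
$$

One finds $\chi(0)=\chi'(0)=0$ and

$$
\chi''(g)=\frac{1+(n-1)(1+ng)^{-2}}{2n(1+g)} .
$$

Since $\chi''>0$, the function $Q\chi(W/Q)$ increases with $W$ and does not increase with $Q$. Since $\chi''$ is decreasing, $\chi(pg)\ge p^2\chi(g)$. With $g=W/Q$ we conclude that

$$
\mathbb E\,G(S'_\tau)\ge pQ\,\chi(pg)\ge p^3Q\,\chi(g)=e^{-3\tau}G(S).
$$

Expression (10) is thus at least $Z/3$. Equation (9) with large $K$ completes the proof. ∎

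## V. The data

The hard matrices for Theorems 2 and 3 are built from one combinatorial object.

A *projection game* consists of a bipartite graph on $U\cup V$, label sets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. All vertices of $U$ have degree $d_1$, and all vertices of $V$ have degree $d_2$. A labelling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$.

We use the following consequence of the PCP and parallel repetition theorems [13], in the regular form given by Feige [10]. For every fixed $s\in(0,\frac12]$ it is NP-hard to distinguish the two cases

- YES: some labelling satisfies all edges;
- NO: every labelling satisfies at most a fraction $s$ of the edges.

Here $d_1,d_2,|\Sigma_U|,|\Sigma_V|$ depend only on $s$ and are bounded by an integer $R=s^{-O(1)}$. We fix $\eta\in(0,\frac12]$ and take $s=\eta^5/16$.

An *item* is a pair $t=(u,a)\in U\times\Sigma_U$. A *resource* is a pair $(v,h)$, where $v\in V$ and $h$ maps $\Sigma_V$ to the neighbours of $v$. The item $(u,a)$ *uses* $(v,h)$ if $u$ is adjacent to $v$ and

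$$
h(\pi_{uv}(a))=u .
$$

In the YES case, the $|U|$ items $(u,\sigma(u))$ use every resource exactly once. Indeed, $(v,h)$ is used only by the one with $u=h(\sigma(v))$.

In the NO case, items can rarely agree on a label. Given a set $\mathcal T$ of items, call $v$ *exceptional* if, for some $b\in\Sigma_V$, more than $\eta d_2$ of its neighbours $u$ have an item $(u,a)\in\mathcal T$ with $\pi_{uv}(a)=b$.

**Lemma 1.** *In the NO case, if $|\mathcal T|\le|U|/\eta$, then at most a fraction $\eta$ of $V$ is exceptional.*

*Proof.* Call $u$ crowded if it has more than $4/\eta^3$ items in $\mathcal T$. At most a fraction $\eta^2/4$ of $U$ is crowded. By regularity and Markov's inequality, at most a fraction $\eta/2$ of $V$ has more than $\eta d_2/2$ crowded neighbours.

Let the remaining exceptional vertices form a fraction $\alpha$ of $V$, and give each of them its label $b$. Give each uncrowded $u$ the label of a random item of its own in $\mathcal T$, if it has one. In expectation this satisfies at least a fraction $\alpha(\eta/2)(\eta^3/4)$ of the edges. This cannot exceed $s$, so $\alpha\le\eta/2$. ∎

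## VI. Correlations of both signs

We prove Theorem 2(b) in two steps. The first shows that the logarithmic loss in Section IV A is unavoidable for a packing problem. The second expresses that problem through $H_c$.

### A. A packing problem

Let $L\ge2$ be a power of two and take $\eta=1/L$. The final density $\ell$ will be polynomially small in the number of resources per item. We can therefore afford only $e^{O(L)}$ of them.

At a vertex $v$, consider the events

$$
\{h:\ h(b)\in B_b\ \text{for at least } J \text{ labels } b\}, \tag{11}
$$

where $1\le J\le2L$ and each $B_b$ is a set of neighbours of $v$. There are at most $2L\,2^{R^2}$ such events. Draw $\lceil e^{3L}(R^2+2L)\rceil$ maps $h$ uniformly and independently. By a union bound, with positive probability the sample meets every event (11) of probability at least $e^{-3L}$. A set $H_v$ with this property has constant size, so it can be found by exhaustive search.

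We keep only the resources $(v,h)$ with $h\in H_v$. For each $u$ we add one resource used by all items $(u,a)$. We then add private resources until every item uses the same number $m=e^{O(L)}$ of resources. Each resource is used by at most $R^2$ items. In the YES case there are still $|U|$ items with no resource in common.

A *packing* is a choice of weights $\phi_t\ge0$ such that the items using any one resource have total weight at most 1.

**Lemma 2.** *In the NO case, every packing satisfies $\sum_t\phi_t^2\le20|U|/L$.*

*Proof.* The added resources give $\sum_a\phi_{(u,a)}\le1$ for every $u$. Items with $\phi_t<1/L$ therefore contribute at most $|U|/L$. The others form a set $\mathcal T$ of at most $L|U|$ items, to which Lemma 1 applies.

For a vertex $v$, a label $b$ and a neighbour $u$, let $X_b(u)$ be the total weight of the items $(u,a)\in\mathcal T$ with $\pi_{uv}(a)=b$. This is either zero or in $[1/L,1]$. By regularity,

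$$
\sum_{t\in\mathcal T}\phi_t^2\le|U|\;\mathbb E_v\,T_v,\qquad T_v=\sum_b\mathbb E_{u\sim v}X_b(u)^2 .
$$

We always have $T_v\le1$, so the exceptional vertices contribute at most $|U|/L$.

Let $v$ be non-exceptional. For $J=2,4,\dots,2L$ put

$$
B_b=\{u:\ 1/J<X_b(u)\le2/J\},\qquad p_b=|B_b|/d_2\le\eta,\qquad \theta_J=\max(\eta,e^{-L/J}).
$$

We claim that $\sum_bp_b<2J\theta_J$. Otherwise we can greedily form $J$ disjoint groups of labels, each with $\sum p_b$ between $\theta_J$ and $2\theta_J$. For a uniform $h$, a given group contains a label with $h(b)\in B_b$ with probability at least $1-e^{-\theta_J}\ge\theta_J/2$. The groups are independent, so the event (11) has probability at least

$$
(\theta_J/2)^J\ge2^{-2L}e^{-L}\ge e^{-3L}.
$$

It thus contains some $h\in H_v$. The resource $(v,h)$ then carries weight at least $\sum_bX_b(h(b))>1$, a contradiction.

Summing over $J$ gives

$$
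T_v\le\sum_J\frac4{J^2}\,2J\theta_J\le8\eta\sum_J\frac1J+\frac8L\sum_J\frac LJe^{-L/J}\le\frac{17}L .
$$

In the last step we used $\sum_{j\ge-1}2^je^{-2^j}<1.1$. The three contributions add up to at most $19|U|/L$. ∎

### B. The correlation matrix

Introduce a block of $B=2LRm^5$ objects for each item $t$ and for each resource $\omega$. The number of objects is $N_0\le2BmR|U|$.

Suppose that a set $S$ contains $z_t$ objects of the block of $t$, and $n_\omega$ objects of the block of $\omega$. Its *demand* for $\omega$ is $y_\omega=\sum_{t\text{ uses }\omega}z_t$. Consider

$$
\Phi(S)=\sum_tz_t^2-4\sum_\omega(n_\omega-y_\omega)^2=\sum_{i,j\in S}A_{ij}, \tag{12}
$$

where the symmetric matrix $A$ is obtained by expanding the squares. Its diagonal entries are $1-4m$ or $-4$. Its absolute row sums are at most $B[1+4m(R^2+1)]$.

Let $1/\rho$ be twice this last number, and set $C_{ij}=\rho A_{ij}$ for $i\ne j$. Then $C$ is $\frac12$-weak, and

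$$
\rho\,\Phi(S)\le W\le\rho\,[\Phi(S)+4mn]. \tag{13}
$$

In the YES case, join the block of each of the $|U|$ chosen items to the blocks of its $m$ resources. These clusters are disjoint. Each has $\Phi=B^2$ and $n\le2mB$. By Eqs. (13) and (4),

$$
G^*\ge Y:=\frac{\rho^2B^2|U|}{24m^2}. \tag{14}
$$

In the NO case, take any partition and one of its clusters $S$. Call a resource *short* in $S$ if $n_\omega<y_\omega/2$. Call an item *supplied* in $S$ if it uses no short resource. A short resource has

$$
4(n_\omega-y_\omega)^2\ge y_\omega^2\ge\sum_{t\text{ uses }\omega}z_t^2 ,
$$

so its penalty in Eq. (12) cancels the reward of all the items that use it. Also, each supplied item uses $m$ resources that are not short. Hence

$$
\Phi(S)\le\sum_{t\text{ supplied}}z_t^2,\qquad n\ge\sum_{\omega\text{ not short}}\frac{y_\omega}2\ge\frac m2\sum_{t\text{ supplied}}z_t .
$$

Let $z^*(S)$ be the largest $z_t$ among the supplied items, or zero if there are none. Then $x\le\rho(2z^*/m+4m)$, and Eq. (4) gives

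$$
G(S)\le\frac{8\rho^2}{m^2}\,z^*(S)^2+32\rho^2m^2 . \tag{15}
$$

Now define

$$
\phi_t=\frac1{2B}\sum_{S:\ t\text{ supplied in }S}z_t(S).
$$

In each cluster, the supplied items that use $\omega$ have $\sum z_t\le2n_\omega$. The numbers $n_\omega$ add up to $B$ over the clusters. So $\phi$ is a packing, and Lemma 2 yields

$$
\sum_Sz^*(S)^2\le4B^2\sum_t\phi_t^2\le80B^2|U|/L .
$$

Our choice of $B$ ensures $m^2N_0\le B^2|U|/(Lm^2)$. Summing Eq. (15) over at most $N_0$ clusters, we find

$$
G^*\le\frac{672\,\rho^2B^2|U|}{Lm^2}=\frac{16128\,Y}{L}. \tag{16}
$$

It remains to set the density. The numbers $R,m,B,1/\rho$ are all $e^{O(L)}$, so $Y/N_0\ge e^{-a_0L}$ for an absolute constant $a_0$. Given a small $\ell$, let $L$ be the largest power of two with $e^{-a_0L}\ge\ell$. Then $L\ge\log(1/\ell)/(2a_0)$.

Add uncorrelated objects until there are $N=\lfloor Y/\ell\rfloor\ge N_0$ in all. This leaves $G^*$ unchanged, and $\ell N\le Y\le2\ell N$. Equations (14) and (16) now give Theorem 2(b). ∎

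## VII. Positive correlations

Without negative entries a shortage of resources cannot be penalized, but a factor of two in the gap survives. To prove Theorem 3(b), take a small rational $\eta$ and keep *all* the resources of Section V. Each item uses $k=d_1d_2^{|\Sigma_V|-1}$ of them, and there are $k|U|$ in total.

**Lemma 3.** *In the NO case, assign each resource to at most one of the items that use it. If item $t$ receives $k\phi_t$ resources, then*

$$
\sum_t\phi_t^2\le|U|\Big(2\eta+\frac1{2(1-\eta)}\Big).
$$

*Proof.* We have $\sum_t\phi_t\le|U|$. Items with $\phi_t<\eta$ contribute at most $\eta|U|$. The others form a set $\mathcal T$ to which Lemma 1 applies.

For $t=(u,a)$ and $v\sim u$, let $\phi_{t,v}$ be the fraction that $t$ receives of the resources it uses at $v$. Then $\phi_t$ is the average of $\phi_{t,v}$ over $v\sim u$. Convexity and regularity give

$$
\sum_{t\in\mathcal T}\phi_t^2\le|U|\;\mathbb E_vT_v,\qquad T_v=\frac1{d_2}\sum_{t=(u,a)\in\mathcal T,\ u\sim v}\phi_{t,v}^2 .
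$$

Item $t$ receives a fraction $\phi_{t,v}/d_2$ of all the resources at $v$. Hence $T_v\le1$, and the exceptional vertices contribute at most $\eta|U|$.

Let $v$ be non-exceptional, and take any $j$ of the items appearing in $T_v$. Let $p_b\le\eta$ be the fraction of the neighbours of $v$ that have one of these items projecting to $b$. Then $\sum_bp_b\le j/d_2$. With $\kappa=1/(1-\eta)$, the fraction of the resources at $v$ used by these items is

$$
1-\prod_b(1-p_b)\le1-e^{-\kappa j/d_2}.
$$

Arrange the $\phi_{t,v}$ in decreasing order as a step function $f$ with steps of width $1/d_2$. Put $w(\tau)=\kappa e^{-\kappa\tau}$. We have shown that $\int_0^\tau f\le\int_0^\tau w$ at the ends of the steps. The right side is concave and increasing, so the inequality holds for all $\tau$.

By integration by parts, the inequality persists when both integrands are multiplied by a nonnegative nonincreasing function. Using first $f$ and then $w$,

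$$
T_v=\int_0^\infty f^2\le\int_0^\infty fw\le\int_0^\infty w^2=\frac\kappa2 .\qquad∎
$$

Now introduce one object for each resource, and a block of $B=\lceil k/\eta\rceil$ objects for each item. Put correlation $\rho$ between each object of an item's block and each resource used by that item. All other off-diagonal entries are zero. Each row has a bounded number of nonzero entries, so a small constant $\rho>0$ makes $C$ $\eta$-weak. There are $N_0=|U|(k+B|\Sigma_U|)$ objects.

In the YES case, join the block of each chosen item to its $k$ resources. These clusters have $x=2\rho kB/(B+k)$, and Eq. (4) gives

$$
G^*\ge Y:=\frac{\rho^2k^2|U|}{(1+\eta)^3}.
$$

In the NO case, consider a cluster $S$ with $W>0$. Let $j(S)$ be the largest number of its resources used by a single item. At most $n-1$ members of $S$ lie in item blocks, so $W\le2\rho(n-1)j(S)$. By Eq. (4),

$$
G(S)\le\frac{\rho^2j(S)^2}{1-\eta}.
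$$

Assign these $j(S)$ resources to the maximizing item, and do so for every such cluster. Then $\sum_Sj(S)^2\le k^2\sum_t\phi_t^2$, and Lemma 3 gives

$$
G^*\le\big(\tfrac12+O(\eta)\big)Y.
$$

The ratio $Y/N_0$ is a positive constant depending only on $\eta$. Any smaller density $\ell$ is reached by adding uncorrelated objects. Taking $\eta$ small proves Theorem 3(b). ∎

## VIII. Discussion and Conclusions

The limits in Theorems 2(b) and 3(b) survive sampling noise. Draw $D$ Gaussian observations with one of our matrices $C$ as covariance, with $D/\log N\to\infty$. This includes the regime $D\sim N$ of ref. [2]. With high probability, every entry of the sample correlation matrix $\hat C$ is within $o(1)$ of that of $C$. For fixed $K$, the gain of each cluster with fewer than $2K$ members then changes by $o(1)$, uniformly. Both optima are $O(N)$ by Eq. (3). Applying Eq. (7) and letting $K$ grow gives $G^*(\hat C)=G^*(C)+o(N)$, so the gaps persist.

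Our results concern the worst case. The hard matrices have weak correlations, and they do not show that annealing fails on the S&P500 data or on data generated by a single partition. The linear programs have $N^{O(K)}$ variables. They serve to locate the limit and are not meant as practical tools.

Two questions remain open for nonnegative correlations. We do not know the exact constant between $1/3$ and $1/2$. Nor do we know whether a constant fraction can be recovered in a time that is polynomial uniformly in $\ell$.

## Appendix

Suppose that Eq. (1) is also used for $r<0$, which amounts to allowing $g<0$. The gain then diverges as $c\to0$. We show that it becomes NP-hard to approximate the optimum within any fixed power of $N$.

It is NP-hard to decide whether a list of nonzero integers has a nonempty sublist with zero sum, even when their bit length is polynomial in their number [14]. Divide the integers by $q$, twice their largest absolute value, to obtain numbers $a_i$ with $|a_i|\le\frac12$. Take orthonormal vectors $e_0,e_i,e_i'$ and put $w_i^2=1-a_i^2$. For each $i$ form the three unit vectors

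$$
a_ie_0+w_ie_i,\qquad -\tfrac12w_ie_i\pm\sqrt{1-w_i^2/4}\;e_i' .
$$

Their Gram matrix $C^0$ is rational, with off-diagonal entries at most $\frac14$. A set containing part, but not all, of some triple has $c\ge\frac34$. A union of triples has $c=(\sum a_i)^2$, which is either zero or at least $q^{-2}$.

Let $C=(1-\varepsilon)C^0+\varepsilon I$ with $\varepsilon=2^{-N^b}$. A zero sum gives a cluster with $c=\varepsilon n$, whose gain is at least $\frac12(N^b\log2-1)$. If there is no zero sum, every cluster has gain at most $n+\frac12\log(2nq^2)$. The total is then bounded by a polynomial in $N$ that does not depend on $b$. Since $b$ can be any constant, the claim follows.
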